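\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\title{The Square-Root Thermal Area Law: Operator Bellman Recursions for Quantum Gibbs States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantum lattice system at inverse temperature $\beta$, the mutual
information between a region $A$ and its complement is at most proportional to
the boundary $|\partial A|$. How fast the coefficient can grow with $\beta$ has
been open, with the exponent known only to lie between $1/5$ and $2/3$. We show
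that it is $1/2$. The proof runs an operator-valued Bellman recursion across
the boundary, layer by layer, on ordered words of interaction events. On
antisymmetrised copies the recursion is a contraction, and complex
interpolation carries the contraction from real time to the Gibbs state. The
result is a L\"owner certificate: for every finite-range Hamiltonian, in every
dimension, for every region and every $\beta\ge1$,
$\rho\preceq\exp(C\sqrt\beta\,|\partial A|)\,\sigma_A\otimes\sigma_B$ for
suitable states $\sigma_A,\sigma_B$. In particular the mutual information is at
most $C\sqrt\beta\,|\partial A|$. Conversely, we construct nearest-neighbour
chains of fixed local dimension with mutual information
$\Omega(\sqrt\beta/\log^6\beta)$. The same method shows that Gibbs states of
$n$-site chains have matrix product approximations of polynomial bond dimension
up to $\beta=O(\log^2n)$.
\end{abstract}

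\section{Introduction}\label{sec:intro}

Correlations in thermal equilibrium obey an area law. For the Gibbs state of a
local Hamiltonian, \citet{wolf} proved that the mutual information between a
region $A$ and its complement $B$ is $O(\beta|\partial A|)$. Linear growth in
$\beta$ mirrors the linear growth of entanglement in real time, but it is not
optimal: \citet{kaa} lowered the coefficient to $\beta^{2/3}$, up to logarithms.
In the other direction, the chains of \citet{gh} give an exponent of at least
$1/5$. \citet{kaa} left the optimal exponent as an open problem. It governs how
quickly tensor-network descriptions must grow as a system is cooled. We prove
that it equals $1/2$.

\paragraph{A simple example.}
Cut a classical nearest-neighbour chain whose spins take $d$ values. Given the
spin $x$ next to the cut, the two sides are independent:
$\rho=\sum_xp_x\,\rho_A^x\otimes\rho_B^x$. Dynamic programming therefore passes
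only $d$ values across the cut. With $\sigma_A=\frac1d\sum_x\rho^x_A$ and
$\sigma_B=\frac1d\sum_x\rho^x_B$ we get $\rho\preceq d^2\sigma_A\otimes\sigma_B$
at every temperature. In a quantum chain the coupling across the cut does not
commute with its neighbours. One side then depends on the whole \emph{ordered}
sequence of interaction events at the cut, and such a sequence typically has
length of order $\beta$. The question is how much of it the two sides can
share.

\paragraph{Operator values across a cut.}
Our approach resembles that of \citet{das}, who study reinforcement learning with
non-commuting actions. Their values are operators that accumulate ordered
products under a Bellman backup and are read out by a trace. Because
incomparable self-adjoint operators have no least upper bound \citep{kadison},
they aggregate with an operator log-sum-exp. This gives one L\"owner upper bound
that is valid at every latent state.

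We run such a recursion in space. Its state is the word of events on an
interface, and one backup moves the interface by one layer. The backup itself
does not contract. On $r$ antisymmetrised copies, however, it gains a factor of
order $r^{-1/2}$ per copy and per layer. For a chain, a buffer of $s$ layers then
leaves $O(\beta/s)$ of shared information, in addition to the $O(s)$ that the
buffer can hold. The choice $s\approx\sqrt\beta$ balances the two. An operator
log-sum-exp over the remaining branches turns this into a L\"owner certificate.

\paragraph{Scope.}
The upper bound needs no spectral gap, translation invariance or regularity of
the region. The Hamiltonians in the lower bound depend on $\beta$ and are not
translation invariant. The two bounds have the same exponent and differ by a
power of $\log\beta$. Our bound on bond dimension is an existence statement, not
an algorithm.

\paragraph{Relation to prior work.}
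The closest work is \citet{kaa}, whose exponent is, to our knowledge, the best
previous one; see \citet{alhambra} for a survey. They use polynomial
approximations of the exponential. The idea of using many bonds near the cut
comes from the ground-state area law of \citet{aklv}. R\'enyi versions of the
thermal area law are studied by \citet{scalet}, and tensor-network
approximations of Gibbs states by \citet{hastings06} and \citet{molnar}.

Several of our tools are classical. Contracting a path integral in the spatial
direction is the transfer-matrix method \citep{suzuki,banuls}, which we use in
continuous time \citep{an}. Bounding antisymmetric powers of a kernel by
Hadamard's inequality is due to \citet{fredholm}. The interpolation inequality
is that of \citet{hirschman}, applied to Schatten norms as in \citet{sbt}. The
lower bound simulates the $SU(N)$ ferromagnet with clocks on a line
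\citep{agik,gh} and uses comparison by paths \citep{dsc}. In \citet{das} there
are analogues of the operator-valued recursion, its contraction in the supremum of the
operator norm, and the form of the certificate. They do not consider Gibbs
states, and we prove every statement of this kind that we use.

\paragraph{Contributions.}
(1) An exact operator recursion across a cut
(Proposition~\ref{prop:exact}) that contracts on antisymmetrised copies
(Theorem~\ref{thm:contract}).
(2) Power-law decay of the operator Schmidt coefficients of $\sqrt\rho$
(Theorem~\ref{thm:schmidt}).
(3) A L\"owner certificate (Theorem~\ref{thm:cert}) and the area law
$I(A{:}B)\le C\sqrt\beta\,|\partial A|$, with no logarithmic factor
(Theorem~\ref{thm:area}).
(4) A lower bound showing that the exponent $1/2$ is optimal in every dimension
(Theorem~\ref{thm:lower}, Corollary~\ref{cor:exponent}).
(5) A smaller bond dimension for Gibbs states of chains
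(Proposition~\ref{prop:mpo}).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Lattice systems.}
Let $\Lambda\subset\mathbb Z^\nu$ be finite, with a $d$-dimensional spin at each
site, $d\ge2$. A \emph{lattice Hamiltonian} of integer range $\xi\ge1$ is a sum
$H=\sum_{x\in\Lambda}H_x$ of self-adjoint terms, where $\nrm{H_x}\le1$ and $H_x$
acts within $\ell^1$-distance $\xi$ of $x$. Its Gibbs state is
$\rho=e^{-\beta H}/\Tr e^{-\beta H}$. For a non-empty region $A\subseteq\Lambda$
we put $B=\Lambda\setminus A$, and $\partial A$ is the set of edges of
$\mathbb Z^\nu$ with exactly one endpoint in $A$. Logarithms are natural. We
write $S$ for the von Neumann entropy,
$I(A{:}B)_\omega=S(\omega_A)+S(\omega_B)-S(\omega)$ for the mutual information,
and $S(\omega\Vert\rho)=\Tr\omega(\log\omega-\log\rho)$ for the relative entropy.

\paragraph{Operators.}
All Hilbert spaces are finite-dimensional. The operator norm is $\nrm\cdot$, the
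Schatten norms $\nrm\cdot_1$ and $\nrm\cdot_2$ are not normalised, and $\tau$ is
the normalised trace. The L\"owner order is $\preceq$; the logarithm preserves it
\citep[Ch.~V]{bhatia}. A space of dimension $q$ has $q^2$ \emph{Weyl unitaries},
the products of powers of the clock and shift matrices. They include $I$ and are
orthonormal for $\tau$, and the average of $UXU^*$ over them is $\tau(X)I$. An
operator on a bipartite space has a \emph{Schmidt decomposition}
\[
 X=\sum_r\lambda_r(X)\,A_r\otimes B_r,\qquad \lambda_1(X)\ge\lambda_2(X)\ge\dots\ge0,
\]
where $(A_r)$ and $(B_r)$ are orthonormal for the Hilbert--Schmidt inner product.
We extend the sequence $\lambda_r(X)$ by zeros.

\section{Operator-Valued Recursions Across a Cut}\label{sec:upper}

\subsection{Layered Hamiltonians}

\begin{definition}[Layered Hamiltonian]\label{def:layered}
A layered Hamiltonian of depth $s\ge1$ acts on
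$\mathcal H_0\otimes\dots\otimes\mathcal H_{s+1}$ and has the form
\[
 H=\sum_{j=0}^{s+1}g_j+\sum_{j=0}^{s}h_j,\qquad
 h_j=\sum_{a\in\mathcal A_j}c_a\,u_a\otimes v_a .
\]
Here $g_j$ and $h_j$ are self-adjoint and $g_j$ acts on layer $j$. For $a$ in the
finite set $\mathcal A_j$, we have $c_a\ge0$, and $u_a,v_a$ have norm at most $1$
and act on layers $j,j+1$. The \emph{couplings} are
$J_j=\sum_{a\in\mathcal A_j}c_a$ and $\J=\sum_jJ_j$. Layers $1,\dots,s$ form the
\emph{buffer}, of total dimension $D$. The cut separates $A$, which is layer $0$,
from $B$, which consists of all other layers.
\end{definition}

There is no restriction on the $g_j$ or on the dimensions of the two outer
layers. A layer may have dimension one.

Let $P=P_1\otimes\dots\otimes P_s$ range over the $D^2$ products of Weyl
unitaries on the buffer. Every operator has a unique expansion
$X=\sum_PP\otimes X_P$, with $X_P$ acting on the outer layers. We write
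$\Pi_PX=P\otimes X_P$ and treat one component at a time.

\subsection{The compositional recursion}

Fix a real time $t$. A \emph{word} on interface $j$ is a finite sequence of
events $(\theta_1,a_1),\dots,(\theta_n,a_n)$ with $0<\theta_1<\dots<\theta_n<1$
and $a_i\in\mathcal A_j$. Give words the measure $\mu_j$ with density
$|t|^nc_{a_1}\cdots c_{a_n}\,d\theta_1\cdots d\theta_n$. The empty word has mass
$1$, and the total mass is $e^{|t|J_j}$.

Let $w,w'$ be words on interfaces $j-1$ and $j$. Define $O_j(w,w')$ as the
following time-ordered product on layer $j$. An event of $w$ contributes $v_a$,
an event of $w'$ contributes $-i\sgn(t)u_a$, and a subinterval of $[0,1]$ of
length $\delta$ between, before or after the events contributes
$e^{-it\delta g_j}$. Ties are broken by a fixed rule. The outer layers see one
word each, which defines $O_0(w)$ and $O_{s+1}(w)$. All these operators have norm
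at most $1$. The operator values are
\begin{equation}\label{eq:bellman}
 Q_s(w)=P\otimes O_{s+1}(w),\qquad
 Q_{j-1}(w)=\int k_j(w,w')\,Q_j(w')\,d\mu_j(w'),
\end{equation}
where $k_j(w,w')=\tau\bigl(P_j^*O_j(w,w')\bigr)$ is the trace readout of the
ordered product. Note that $|k_j|\le1$.

\begin{proposition}[Exact representation]\label{prop:exact}
$\Pi_Pe^{-itH}=\int O_0(w)\otimes Q_0(w)\,d\mu_0(w)$.
\end{proposition}

In the norm $\nrm Q_{\infty,\mathrm{op}}=\sup_w\nrm{Q(w)}$, the backup
\eqref{eq:bellman} is only bounded by $e^{|t|J_j}$. Contraction appears once we
antisymmetrise. For $r\ge1$ put
\[
 Q_j^{\wedge r}(w_1,\dots,w_r)=\frac1{r!}\sum_\pi\sgn(\pi)\bigotimes_{i=1}^rQ_j(w_{\pi(i)}),
 \qquad
 W_r(X)=\frac1{r!}\sum_\pi\sgn(\pi)\,U_\pi X^{\otimes r}U_\pi^*,
\]
where $U_\pi$ permutes the $r$ copies of $B$ and leaves those of $A$ in place.

\begin{theorem}[Contraction on antisymmetrised copies]\label{thm:contract}
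For $1\le j\le s$,
\[
 \nrm{Q^{\wedge r}_{j-1}}_{\infty,\mathrm{op}}\le
 \bigl(e^{1+|t|J_j}\,r^{-1/2}\bigr)^r\,\nrm{Q^{\wedge r}_j}_{\infty,\mathrm{op}} .
\]
Consequently $\nrm{W_r(\Pi_Pe^{-itH})}\le\bigl(e^{s+|t|\J}\,r^{-s/2}\bigr)^r$.
\end{theorem}

\subsection{From real time to the Gibbs state}

The operator $\rho^z$ has operator norm $1$ on the line
$\operatorname{Re}z=0$ and trace norm $1$ on the line $\operatorname{Re}z=1$,
whatever the size of the system. The map $W_r$ respects both bounds, and its
Hilbert--Schmidt norm controls $\lambda_r$. So the gain of
Theorem~\ref{thm:contract} on a short segment of the first line reaches the
point $z=\frac12$ with no factor that depends on the volume.

\begin{theorem}[Decay of Schmidt coefficients]\label{thm:schmidt}
For a layered Hamiltonian, every $\beta>0$, $P$ and $r\ge1$, and every
$0<\alpha\le s/6$,
\[
 \lambda_r\bigl(\Pi_P\sqrt\rho\,\bigr)\;\le\;r^{-\alpha}\exp\Bigl(2\alpha+\frac{4\alpha^2\beta\J}{s^2}\Bigr).
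\]
\end{theorem}

\subsection{The certificate}

\begin{theorem}[L\"owner certificate]\label{thm:cert}
For a layered Hamiltonian with $s\ge12$, let
$\Delta=6\log D+32\beta\J/s^2+13$. There are states $\sigma_A,\sigma_B$ with
\begin{equation}\label{eq:cert}
 \rho\;\preceq\;e^\Delta\,\sigma_A\otimes\sigma_B .
\end{equation}
Any inequality of the form \eqref{eq:cert} implies, for every state $\omega$,
\begin{equation}\label{eq:readout}
 I(A{:}B)_\omega\;\le\;S(\omega\Vert\rho)+\Delta .
\end{equation}
\end{theorem}

The operators $\log\sigma_A$ and $\log\sigma_B$ are operator log-sum-exps over
the Schmidt branches, and \eqref{eq:readout} follows by reading them out at
$\omega$. The slack $\Delta$ has two main parts. The term $\log D$ is present for
classical systems too. The term $\beta\J/s^2$ pays for non-commutativity.

\begin{theorem}[Square-root area law]\label{thm:area}
There is a constant $C=C(\nu,d,\xi)$ such that, for every lattice Hamiltonian,
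every region $A$ and every $\beta\ge1$, \eqref{eq:cert} and \eqref{eq:readout}
hold with $\Delta=C\sqrt\beta\,|\partial A|$. In particular,
\[
 I(A{:}B)_\rho\;\le\;C\sqrt\beta\,|\partial A| .
\]
For an open nearest-neighbour chain cut at one bond, with arbitrary on-site terms
and all bond couplings at most $J$ in the sense of
Definition~\ref{def:layered}, one may take
$\Delta=29\sqrt{\beta J\log d}+72\log d+13$.
\end{theorem}

\begin{remark}[Ground states]
Let $\omega$ be a pure ground state, of energy $E_0$. Then \eqref{eq:readout} gives
$2S(\omega_A)\le\log\Tr e^{-\beta(H-E_0)}+C\sqrt\beta\,|\partial A|$ for every
$\beta\ge1$. If the low-energy density of states is small enough that
$\Tr e^{-\beta(H-E_0)}=O(1)$ for some $\beta=O(\log|\Lambda|)$, the kind of
assumption made by \citet{hastings07}, the entanglement entropy is
$O(\sqrt{\log|\Lambda|}\,|\partial A|)$.
\end{remark}

\section{What Non-Commutativity Costs, and What Suffices to Represent It}\label{sec:lower}

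The square root is attained by diffusion. In imaginary time $\beta$, about
$\sqrt\beta$ particles near the cut have time to cross it. If their labels take
about $\sqrt\beta$ values, each particle contributes a constant amount of mutual
information. Such labels fit into $O(\log\beta)$ bits, so the local dimension
can stay fixed.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $d_0$, $\beta_0$ and $c>0$ with the following
property. For every $\beta\ge\beta_0$ there is an open nearest-neighbour chain,
with local dimension $d_0$ and terms of norm at most $1$, and a cut at one bond
such that
\[
 I(A{:}B)_\rho\;\ge\;c\,\sqrt\beta/(\log\beta)^6 .
\]
\end{theorem}

\begin{corollary}[The optimal exponent]\label{cor:exponent}
Fix $\nu\ge1$. A bound
$I(A{:}B)_\rho\le C(\nu,d,\xi)\,\beta^\gamma|\partial A|$ holds for all lattice
Hamiltonians, all regions and all $\beta\ge1$ if and only if $\gamma\ge1/2$. The
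same is true if the regions are restricted to boxes.
\end{corollary}

A matrix product operator (MPO) of bond dimension $\chi$ writes the entries of an
operator on a chain as ordered products of matrices of size at most $\chi$. The
Schmidt coefficients here play the role of the Hankel singular values in
\citet{das}: they determine how large $\chi$ has to be.

\begin{proposition}[Bond dimension]\label{prop:mpo}
Consider an open nearest-neighbour chain of $n\ge2$ sites with terms of norm at
most $1$. Let $\beta\ge1$, $0<\varepsilon<1$ and $\ell=\log(2n/\varepsilon)$.
There is an MPO $M$ with $\nrm{MM^*-\rho}_1\le\varepsilon$ whose bond dimension
satisfies
\[
 \log\chi\;\le\;C(d)\bigl(\sqrt\beta+(\beta\ell)^{1/3}+\sqrt\ell\,\bigr).
\]
\end{proposition}

The approximation $MM^*$ is positive and has bond dimension at most $\chi^2$. The
bound of \citet{kaa} is $\log\chi=\tilde O(\beta^{2/3}+\sqrt{\beta\ell})$. At
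inverse-polynomial error, it is polynomial in $n$ up to $\beta$ of about
$\log n$. Proposition~\ref{prop:mpo} is polynomial up to $\beta=O(\log^2n)$, and
gives $n^{o(1)}$ for $\beta=o(\log^2n)$.

\section{Conclusion}

The thermal area law holds with coefficient $\sqrt\beta$, and with no smaller
power. The upper bound comes from an operator recursion that contracts on
antisymmetrised copies, and it holds as a L\"owner inequality whose readout
applies to every state. Three questions remain: whether the logarithms in the
lower bound can be removed, what the exponent is for one fixed
translation-invariant Hamiltonian, and whether the MPO of
Proposition~\ref{prop:mpo} can be computed in time polynomial in its size.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\noindent Appendix~\ref{app:upper} proves the upper bounds of
Section~\ref{sec:upper}. Appendix~\ref{app:lower} gives the construction behind
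the lower bound and proves the remaining results of Section~\ref{sec:lower}.

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:exact}}
\begin{proof}
Put $G=\sum_jg_j$ and $h=\sum_jh_j$. The Dyson series
\[
 e^{-itH}=\sum_{n\ge0}(-it)^n\int_{0<\theta_1<\dots<\theta_n<1}
 e^{-it(1-\theta_n)G}\,h\,e^{-it(\theta_n-\theta_{n-1})G}\cdots h\,e^{-it\theta_1G}\,d\theta
\]
converges absolutely, also after each $h$ is expanded into its terms
$c_au_a\otimes v_a$. Sorting the events by interface identifies a term with a
tuple of words $(w_0,\dots,w_s)$. Up to the null set of ties, this identification
gives the measure $\mu_0\otimes\dots\otimes\mu_s$. Every factor in a term is a
tensor product over layers, so
\[
 e^{-itH}=\int O_0(w_0)\otimes O_1(w_0,w_1)\otimes\dots\otimes O_s(w_{s-1},w_s)\otimes O_{s+1}(w_s)\,d\mu_0\cdots d\mu_s .
\]
The map $\Pi_P$ replaces each buffer factor $O_j$ by $k_jP_j$. Integrating out
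$w_s,\dots,w_1$ in this order is the recursion \eqref{eq:bellman}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contract}}
\begin{proof}
Insert \eqref{eq:bellman} into the definition of $Q^{\wedge r}_{j-1}$. The signed
sum over permutations is a determinant:
\[
 Q^{\wedge r}_{j-1}(w_1,\dots,w_r)=\frac1{r!}\int\det\bigl[k_j(w_i,w'_l)\bigr]_{i,l=1}^r\;
 \bigotimes_{l=1}^rQ_j(w'_l)\;d\mu_j^{\otimes r}(w').
\]
The determinant is antisymmetric in $w'_1,\dots,w'_r$ and the measure is
symmetric. We may therefore replace the tensor product by $Q_j^{\wedge r}(w')$.
Since $|k_j|\le1$, Hadamard's inequality bounds the determinant by $r^{r/2}$. The
measure has mass $e^{r|t|J_j}$, and $r!\ge(r/e)^r$. This proves the first claim.

By Proposition~\ref{prop:exact},
\[
 W_r(\Pi_Pe^{-itH})=\int\Bigl(\bigotimes_{i=1}^rO_0(w_i)\Bigr)\otimes Q_0^{\wedge r}(w)\;d\mu_0^{\otimes r}(w),
\]
which has norm at most $e^{r|t|J_0}\nrm{Q_0^{\wedge r}}_{\infty,\mathrm{op}}$. Apply
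the first claim $s$ times and use $\nrm{Q_s^{\wedge r}}_{\infty,\mathrm{op}}\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schmidt}}
We use the inequality of \citet{hirschman} in the following form. If $f$ is
bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and analytic
inside it, then
\begin{equation}\label{eq:hirschman}
 \log|f(\tfrac12)|\le\int_{\mathbb R}\frac{\log|f(iy)|+\log|f(1+iy)|}{2\cosh\pi y}\,dy .
\end{equation}

\begin{proof}
\emph{Detecting $\lambda_r$.} For a Schmidt decomposition
$X=\sum_i\lambda_iA_i\otimes B_i$,
\[
 W_r(X)=\sum_{i_1,\dots,i_r}\lambda_{i_1}\cdots\lambda_{i_r}\,
 \Bigl(\bigotimes_lA_{i_l}\Bigr)\otimes\Bigl(\frac1{r!}\sum_\pi\sgn(\pi)\bigotimes_lB_{i_{\pi(l)}}\Bigr).
\]
The first factors are orthonormal. The second factor vanishes if two indices
coincide, and otherwise has squared Hilbert--Schmidt norm $1/r!$. Hence
\begin{equation}\label{eq:detect}
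 \nrm{W_r(X)}_2^2=\sum_{i_1<\dots<i_r}\lambda_{i_1}^2\cdots\lambda_{i_r}^2\;\ge\;\lambda_r(X)^{2r}.
\end{equation}

\emph{Boundary values.} Let $\Phi(z)=W_r(\Pi_P\rho^z)$. This function is entire
and bounded on the strip. We have $\Pi_PX=P\,\mathbb E_U[UP^*XU^*]$, with $U$
uniform over the products of Weyl unitaries on the buffer. So $\Pi_P$ increases
no Schatten norm. Also $\nrm{W_r(X)}_p\le\nrm X_p^r$ for $1\le p\le\infty$, by the
triangle inequality. Therefore
\begin{equation}\label{eq:trivial}
 \nrm{\Phi(iy)}\le1,\qquad\nrm{\Phi(1+iy)}_1\le1 .
\end{equation}
Up to a phase, $\rho^{iy}$ equals $e^{-i\beta yH}$. So
Theorem~\ref{thm:contract} also gives
\begin{equation}\label{eq:gain}
 \tfrac1r\log\nrm{\Phi(iy)}\le s+\beta\J|y|-\tfrac s2\log r .
\end{equation}

\emph{Interpolation.} By \eqref{eq:detect} we may assume $\Phi(\frac12)\ne0$. Take
a singular value decomposition
$\Phi(\frac12)=\nrm{\Phi(\frac12)}_2\sum_kp_k|x_k\rangle\langle y_k|$, with $p_k>0$
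and $\sum_kp_k^2=1$, and put
\[
 f(z)=\sum_kp_k^{2-2z}\langle x_k|\Phi(z)|y_k\rangle .
\]
Then $f(\frac12)=\nrm{\Phi(\frac12)}_2$, $|f(iy)|\le\nrm{\Phi(iy)}$ and
$|f(1+iy)|\le\nrm{\Phi(1+iy)}_1$.

Let $\eta=2\alpha/s\le1/3$, and define $y_0>0$ by $\cosh\pi y_0=1/\cos\pi\eta$. Then
\[
 \int_{-y_0}^{y_0}\frac{dy}{2\cosh\pi y}=\frac1\pi\arccos\frac1{\cosh\pi y_0}=\eta .
\]
Since $\cosh\pi y_0\le2$, this integral is at least $y_0/2$, so $y_0\le2\eta$. The
density decreases in $|y|$, and hence
$\int_{-y_0}^{y_0}\frac{|y|\,dy}{2\cosh\pi y}\le\eta y_0/2\le\eta^2$.

In \eqref{eq:hirschman}, use \eqref{eq:gain} for $f(iy)$ with $|y|\le y_0$, and
\eqref{eq:trivial} everywhere else. Together with \eqref{eq:detect} this gives
\[
 \log\lambda_r(\Pi_P\sqrt\rho\,)\le\tfrac1r\log f(\tfrac12)
 \le\eta s+\beta\J\eta^2-\tfrac{\eta s}2\log r .
\]
Substituting $\eta=2\alpha/s$ proves the theorem.
\end{proof}

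\subsection{Proof of Theorem~\ref{thm:cert}}
\begin{proof}
\emph{The L\"owner bound.} Add the Schmidt decompositions of the $D^2$ operators
$\Pi_P\sqrt\rho$. This gives a finite sum $\sqrt\rho=\sum_kz_kA_k\otimes B_k$ with
$z_k>0$ and $\nrm{A_k}_2=\nrm{B_k}_2=1$. Theorem~\ref{thm:schmidt} with
$\alpha=2$, and $\sum_rr^{-4/3}\le4$, give
\[
 \Sigma:=\sum_kz_k^{2/3}\le4D^2\exp\bigl(\tfrac23(4+16\beta\J/s^2)\bigr).
\]
As $8+3\log4<13$, we have $\Sigma^3\le e^\Delta$. Put $q_k=z_k^{2/3}/\Sigma$ and
define the states
\[
 \sigma_A=\sum_kq_kA_kA_k^*,\qquad\sigma_B=\sum_kq_kB_kB_k^* .
\]
For every vector $\psi$, the Cauchy--Schwarz inequality gives
\[
 \langle\psi|\rho|\psi\rangle=\Bigl\lVert\sum_kz_k(A_k\otimes B_k)^*\psi\Bigr\rVert^2
 \le\Bigl(\sum_k\frac{z_k^2}{q_k^2}\Bigr)\sum_kq_k^2\,\langle\psi|A_kA_k^*\otimes B_kB_k^*|\psi\rangle .
\]
The first factor equals $\Sigma^3$. The second is at most
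$\langle\psi|\sigma_A\otimes\sigma_B|\psi\rangle$, because the missing cross terms
are non-negative. This proves \eqref{eq:cert}.

\emph{The readout.} Since $\rho$ is invertible, \eqref{eq:cert} forces $\sigma_A$
and $\sigma_B$ to be invertible. Operator monotonicity gives
$\log\rho\preceq\Delta I+\log\sigma_A\otimes I+I\otimes\log\sigma_B$. Taking the
trace against $\omega$,
\[
 S(\omega\Vert\rho)+\Delta\ge S(\omega\Vert\sigma_A\otimes\sigma_B)
 =I(A{:}B)_\omega+S(\omega_A\Vert\sigma_A)+S(\omega_B\Vert\sigma_B)\ge I(A{:}B)_\omega .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:area}}
\begin{proof}
\emph{Chains.} Take the $s$ sites after the cut as buffer layers, adding
one-dimensional layers if the chain ends. Then $D\le d^s$ and $\J\le(s+1)J$. For
$s\ge12$, Theorem~\ref{thm:cert} gives $\Delta\le6s\log d+35\beta J/s+13$. Choose
$s=\max\{12,\lceil\sqrt{35\beta J/(6\log d)}\,\rceil\}$ and use $2\sqrt{210}<29$.

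\emph{Smoothing a general region.} Implicit constants now depend only on
$\nu,d,\xi$. Let $s=\max\{12,\lceil\sqrt\beta\,\rceil\}$ and $m=4\xi s$. Define on
$\mathbb Z^\nu$
\[
 \phi(x)=m^{-\nu}\sum_{y\in\{0,\dots,m-1\}^\nu}1_A(x+y).
\]
The function $\phi$ changes by at most $1/m$ along an edge. So it varies by at
most $1/(2s)$ on the support of any term of $H$. A unit translation in direction
$i$ changes $1_A$, in $\ell^1$, by the number of edges of $\partial A$ in that
direction. Hence $\sum_x|\phi(x)-1_A(x)|\le m|\partial A|$, and the set
$E=\{x:|\phi(x)-1_A(x)|\ge\frac14\}$ has at most
$4m|\partial A|=O(s|\partial A|)$ elements.

\emph{The layers.} Partition $\Lambda$ as follows. Layer $0$ is
$A'=\{x\in\Lambda:\phi(x)>\frac34\}$. For $1\le j\le s$, layer $j$ is where
$\frac34-\frac j{2s}<\phi\le\frac34-\frac{j-1}{2s}$. Layer $s+1$ is where
$\phi\le\frac14$. Every term of $H$ lies in one layer or in two consecutive
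layers, and in the second case it meets the buffer. The buffer lies in $E$, so
there are $O(|E|)$ terms of the second kind. Each is a combination of $O(1)$
products of single-site Weyl unitaries, with coefficients of modulus at most $1$.
Thus $H$ is layered, with $\J=O(|E|)$ and $\log D\le|E|\log d$. By
Theorem~\ref{thm:cert},
\[
 \rho\preceq e^{\Delta'}\sigma_{A'}\otimes\sigma_{\Lambda\setminus A'},\qquad
 \Delta'=O\bigl((s+\beta/s)|\partial A|\bigr)=O\bigl(\sqrt\beta\,|\partial A|\bigr).
\]

\emph{Returning to $A$.} The symmetric difference $Y$ of $A$ and $A'$ lies in $E$.
Average $\sigma_{A'}\otimes\sigma_{\Lambda\setminus A'}$ over conjugation by the
$d^{2|Y|}$ products of Weyl unitaries on $Y$. The result $\sigma$ is the product
of a state on $A\cap A'$, a state on $B\setminus A'$ and the maximally mixed state
on $Y$. So it is a product across $A{:}B$. The identity is one of the unitaries,
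which gives
$\sigma_{A'}\otimes\sigma_{\Lambda\setminus A'}\preceq d^{2|Y|}\sigma$. Hence
\eqref{eq:cert} holds with
$\Delta=\Delta'+2|E|\log d=O(\sqrt\beta\,|\partial A|)$. The bound on
$I(A{:}B)_\rho$ is \eqref{eq:readout} at $\omega=\rho$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix an integer $b\ge5$, and put $N=2^b$, $n=N/32$ and $m=2n+2$. Implicit constants
are absolute. The chain has $m$ blocks of $b$ sites and is cut after block $n+1$.
Every site holds one data bit, so every block holds a \emph{register}
$\mathbb C^N$. Let $F_{ij}$ exchange registers $i$ and $j$. We simulate the
ferromagnet $\sum_k(I-F_{k,k+1})$ with bounded local dimension, and then show that
the registers on the two sides share many labels.

\begin{proof}
\emph{Clocks.} Each pair of blocks $k,k+1$ has a clock. Number their sites
$1,\dots,2b$, and lay a ring of $L=5b+1$ cells over them. Cells $1,\dots,2b$ lie on
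sites $1,\dots,2b$. The other $3b+1$ cells, the \emph{return cells}, run back from
site $2b$ to site $1$, with one or two on each site. Consecutive cells thus lie on
equal or adjacent sites.

A \emph{head} and a \emph{marker} occupy two different cells. A \emph{tick} moves
the head from its cell $x$ to $x+1$ (mod $L$). If the marker is in cell $x+1$, it
moves to $x$. If $1\le x<2b$, the tick also exchanges the data bits on sites $x$
and $x+1$.

The position of the head has period $L$. The distance from head to marker runs
through $L-1,\dots,1$ with period $L-1$. These periods are coprime, so all
$T=L(L-1)$ clock states lie on one cycle. Choose as \emph{idle} state one in which
the head is in a return cell on site $b$ and the marker is in the next cell. Each
revolution of the head from there rotates the $2b$ data bits by one place. A full
cycle has $L-1=5b\equiv b\pmod{2b}$ revolutions, so it applies $F_{k,k+1}$.

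\emph{Tokens.} Each block has a token on one of its sites. Clocks and tokens
together form the \emph{controls}. A configuration is \emph{legal} if, whenever
clock $k$ is not idle, token $k$ is on the last site of its block and token $k+1$
is on the first site of its block. Thus two adjacent clocks never run at the same
time. A \emph{move} is a tick of one clock, or a step of one token to the right,
that leads from a legal configuration to a legal configuration. Let $H_0$ be the
Laplacian of the undirected graph whose vertices are the legal configurations,
data included, and whose edges are the moves.

\emph{A local Hamiltonian.} Each head, marker and token ranges over an interval of
sites and has at most three positions per site. Encode it on that interval as a
string $\rightarrow\cdots\rightarrow v\leftarrow\cdots\leftarrow$, where $v$ names
its position on the site it occupies. Valid strings are characterised by
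constraints on single sites and adjacent pairs. A site takes part in at most five
strings, so the alphabet has bounded size. The condition that head and marker
differ is on-site. Idleness of clock $k$ can be read next to the junction of
blocks $k$ and $k+1$. So legality is a conjunction of constraints of bounded range.

Each move replaces a pattern $p$ by a pattern $p'$ in a window of bounded length.
Fix one window for each token step and each head step, large enough to contain
every constraint that involves a changed site. Keep only those pairs $p,p'$ that
satisfy all constraints inside the window. Such a replacement, in either
direction, preserves both legality and illegality.

Let $H$ be the sum of the terms
$(|p\rangle-|p'\rangle)(\langle p|-\langle p'|)$ and of the projectors onto
violations of the constraints. It has bounded range and bounded strength per site.
It preserves the span of the legal configurations, equals $H_0$ on that span, and
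is at least $I$ on the orthogonal complement. Let $\rho_0$ be the Gibbs state of
$H_0$ on the legal subspace.

\emph{Decoding.} For a legal control configuration $c$, let $G(c)$ be the
permutation of the data produced by running each clock forward from idle to its
state in $c$, using fewer than $T$ ticks. Running clocks act on disjoint blocks, so
their order does not matter. Write legal vectors as
$\sum_c|c\rangle\otimes G(c)f(c)$ with $f(c)\in(\mathbb C^N)^{\otimes m}$. In these
\emph{decoded} coordinates,
\begin{equation}\label{eq:form}
 \langle f,H_0f\rangle=\sum_{e:\,c\to c'}\nrm{f(c')-U_ef(c)}^2,
\end{equation}
where $e$ runs over the moves of the controls. Here $U_e=F_{k,k+1}$ if $e$ is the
last tick of the cycle of clock $k$, and $U_e=I$ otherwise.

Let $\omega$ be the marginal of $\rho_0$ on the decoded registers. By
\eqref{eq:form}, $H_0$ commutes with $U^{\otimes m}$ for every unitary $U$ on
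$\mathbb C^N$. Hence so does $\omega$.

\emph{The registers are nearly symmetric.} For each $c$ and $k$, take the
following closed path of legal controls. Rewind clocks $k-1,k,k+1$ (those that
exist) to idle. Bring tokens $k$ and $k+1$ to their common junction. Run clock $k$
through a full cycle. Then retrace the first two stages. The path has at most
$7T+4b$ edges and uses no edge more than three times. Exactly one of its steps has
$U_e\ne I$, and there $U_e=F_{k,k+1}$. So $\nrm{f(c)-F_{k,k+1}f(c)}$ is at most the
sum of the norms in \eqref{eq:form} along the path.

An edge on this path changes one of these three clocks and two tokens, and agrees
with $c$ in all other controls. A given edge therefore lies on the paths of at most
$3T^3b^2$ pairs $(c,k)$. Apply the Cauchy--Schwarz inequality on each path and sum
over $c$ and $k$. Since $(I-F_{ij})^2=2(I-F_{ij})$, we obtain
\[
 2\sum_k(I-F_{k,k+1})\preceq9T^3b^2(7T+4b)\,H_0\preceq O(b^{10})\,H_0 .
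\]
Any $F_{ij}$ is a product of adjacent exchanges in which each occurs at most twice.
So $\nrm{(I-F_{ij})f}\le2\sum_k\nrm{(I-F_{k,k+1})f}$, which gives
\[
 I-F_{ij}\preceq4m\sum_k(I-F_{k,k+1})\preceq O(mb^{10})\,H_0 .
\]
The Laplacian $H_0$ has a zero eigenvalue, so $\Tr e^{-\beta H_0}\ge1$. Hence
$\beta\Tr\rho_0H_0\le S(\rho_0)=O(mb)$. There is therefore a constant $C_1$ such that
\begin{equation}\label{eq:sym}
 \beta\ge C_1N^2b^{11}\quad\Longrightarrow\quad\Tr\omega F_{ij}\ge\tfrac78\ \text{ for all }i\ne j .
\end{equation}
We assume this bound on $\beta$ from now on.

\emph{Shared labels.} Measure $\rho_0$ in the configuration basis. Side $A$ can
decode the contents of its first $n$ registers, since the clocks that touch them
lie entirely in $A$. Side $B$ can decode its last $n$ registers in the same way.
Each side obtains $n$ labels in $\{1,\dots,N\}$. Their joint law is that of a
measurement of $\omega$ in the standard basis.

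The Haar average of $(U|x\rangle\langle x|U^*)^{\otimes q}$ is the projector onto
the symmetric subspace, divided by $\binom{N+q-1}{q}$. By the unitary invariance
of $\omega$, two given labels agree with probability $(1+\Tr\omega F_{ij})/(N+1)$,
and three given labels agree with probability at most $6/((N+1)(N+2))$.

Let $Y$ count the values that occur on both sides. If a value occurs $l$ times on
the left and $r$ times on the right, then
\[
 1[l\ge1,\,r\ge1]\;\ge\;\tfrac12\,lr(4-l-r)=lr-\tbinom l2r-l\tbinom r2 .
\]
Sum over values and put $\kappa=n^2/N=n/32$. By \eqref{eq:sym},
\[
 \mathbb EY\ge\frac{n^2}{N+1}\Bigl(\frac{15}8-\frac{6(n-1)}{N+2}\Bigr)
 \ge\frac{27}{16}\,\frac{n^2}{N+1}\ge\frac32\,\kappa .
\]
Let $\mathbb E'$ denote expectation under the product of the two marginal laws.
Each marginal is invariant under permutations of the values. So the sets of values
on the two sides are independent, have size at most $n$, and are uniform given
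their sizes. Hence $\mathbb E'\binom Yq\le\binom nq(n/N)^q\le\kappa^q/q!$, and
$\mathbb E'(3/2)^Y\le e^{\kappa/2}$. Data processing and the variational formula
for relative entropy give
\[
 I(A{:}B)_{\rho_0}\ge\log\tfrac32\cdot\mathbb EY-\log\mathbb E'(\tfrac32)^Y
 \ge\bigl(\tfrac32\log\tfrac32-\tfrac12\bigr)\kappa\ge\frac n{320}.
\]

\emph{Illegal configurations.} The Gibbs state of $H$ is
$\rho=(1-\delta)\rho_0+\delta\rho_1$, with $\rho_1$ supported on the illegal
configurations. We have $\delta\le e^{O(mb)-\beta}$, which is at most $\frac12$ after
enlarging $C_1$. The marginal entropies are concave, and
$S(\rho)\le(1-\delta)S(\rho_0)+\delta S(\rho_1)+\log2$. Therefore
\[
 I(A{:}B)_\rho\ge(1-\delta)\,I(A{:}B)_{\rho_0}-\log2\ge\frac n{640}-\log2 .
\]

\emph{Choice of $b$.} Group the sites into cells of constant length, starting from
the cut and padding the ends with free spins. Then divide $H$ by a constant. This
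gives a nearest-neighbour chain of fixed local dimension $d_0$ with terms of norm
at most $1$, and only changes $C_1$. For large $\beta$, take the largest $b$ with
$C_14^bb^{11}\le\beta$. Then $b=O(\log\beta)$, and maximality gives
$n=\Omega(\sqrt\beta/(\log\beta)^{11/2})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exponent}}
\begin{proof}
Theorem~\ref{thm:area} covers $\gamma\ge1/2$. Conversely, let the chain of
Theorem~\ref{thm:lower} have $l$ sites. Fill a cube of side $l$ with $l^{\nu-1}$
parallel copies that do not interact, and let $A$ be the union of their left
parts. Then $A$ is a box with $|\partial A|\le2\nu l^{\nu-1}$. Mutual information
adds over the copies, so
$I(A{:}B)_\rho\ge\frac c{2\nu}\sqrt\beta\,(\log\beta)^{-6}|\partial A|$. Letting
$\beta\to\infty$ excludes every $\gamma<1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mpo}}
We use Lemma~1 of \citet{vc}. Let $\psi$ be a unit vector on a chain, and let
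$\varepsilon_j$ be the sum of its squared Schmidt coefficients beyond the first
$\chi$ at bond $j$. Then some matrix product state $\psi'$ of bond dimension $\chi$
satisfies $\nrm{\psi-\psi'}^2\le2\sum_j\varepsilon_j$.

\begin{proof}
Implicit constants depend only on $d$. Put
\[
 s=\bigl\lceil6+\sqrt\beta+(\beta\ell)^{1/3}+\sqrt\ell\,\bigr\rceil,\qquad
 \alpha=\min\{s/6,\ s^2/\beta\}\ge1 .
\]
At any bond, take the next $s$ sites as buffer, padded as before. Then $D\le d^s$
and $\J=O(s)$. Keep the first $r$ Schmidt terms of each $\Pi_P\sqrt\rho$. The sum
has Schmidt rank at most $\chi=d^{2s}r$. The discarded parts lie in the ranges of
the respective $\Pi_P$, so they are mutually orthogonal. By
Theorem~\ref{thm:schmidt} and $\sum_{k>r}k^{-2\alpha}\le r^{-\alpha}$,
\[
 \varepsilon_j\le d^{2s}\exp\bigl(4\alpha+O(\alpha^2\beta/s)\bigr)\,r^{-\alpha}.
\]
This is at most $\varepsilon^2/(18n)$ for some $r$ with
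$\log r=O(s+\alpha\beta/s+\ell/\alpha)$. By the choice of $s$ and $\alpha$, we have
$\alpha\beta/s\le s$ and $\ell/\alpha\le6\ell/s+\ell\beta/s^2\le7s$. So
$\log\chi=O(s)$.

Apply the lemma to $\sqrt\rho$, which is a unit vector for the Hilbert--Schmidt
norm. It yields an MPO $M$ of bond dimension $\chi$ with
$\nrm{M-\sqrt\rho}_2\le\varepsilon/3$. Finally,
$\nrm{MM^*-\rho}_1\le(\nrm M_2+1)\,\nrm{M-\sqrt\rho}_2\le\varepsilon$.
\end{proof}

\end{document}
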